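# Locating the Equilibria of a Generic Simulation-Based Game Can Take Exponentially Many Samples

Claude

*Autonomous unpublished manuscript*

When the payoffs of a game come from a simulator, its Nash equilibria are usually estimated by solving the game of sample means. These estimates are consistent, and their regret is small after a number of samples logarithmic in the size of the game. We ask how long it takes before they are also in the right place. We study symmetric two-player games with $K$ strategies and independent Gaussian noise, and exclude degenerate examples by drawing the true payoffs uniformly from a box of at least inverse-polynomial width. Our first result is a box on which, with high probability, some empirical equilibrium is almost disjoint from every true equilibrium after exponentially many samples per payoff. No other estimator recovers the equilibrium set from these samples. Our second result identifies the base of the exponential. On every such box, $4^K\mathrm{poly}(K)$ samples recover the symmetric equilibria in total variation. On some boxes, $(4-\eta)^K$ samples do not suffice for small enough constant error and failure probability. Finally, for a fixed error $\delta$ in the sup norm, we show that the empirical symmetric equilibria need between $K^{2/\delta-O(1)}$ and $K^{4/\delta+O(1)}$ samples on the worst box of suitable constant width.

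Categories and Subject Descriptors: I.6.6 [**Simulation and Modeling**]: Simulation Output Analysis; G.3 [**Probability and Statistics**]

General Terms: Theory, Economics

Additional Key Words and Phrases: Empirical games, Nash equilibrium, sample complexity, smoothed analysis

## 1. INTRODUCTION

An analyst who solves an estimated game typically reports which strategies appear in its equilibria, and in what proportions. A regret bound does not justify such a report, since a profile can be almost stable without resembling any equilibrium. The justification comes from a theorem of Vorobeychik [2010, Theorem 5.3]: in a finite game, the directed Hausdorff distance from the empirical equilibria to the true ones tends to zero almost surely. That theorem gives no rate, and none can hold for all games, because two payoffs may be arbitrarily close to a tie. One might still hope for a good rate in generic games. After each payoff is randomly perturbed by an inverse-polynomial amount, polynomially many samples resolve all pairwise payoff comparisons with high probability.

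We show that this hope fails, already for symmetric two-player games with Gaussian noise. We construct games that have exponentially many well-separated candidate equilibria, each on the verge of existing. Perturbing the payoffs settles most of these cases, but leaves a few undecided to exponential precision. This yields lower bounds for the empirical equilibria and for every other estimator of the equilibrium set. We then prove upper bounds for the set of symmetric equilibria, which show that the construction is close to the worst possible. The choice of norm, which is irrelevant for consistency, turns out to decide the cost. At a fixed accuracy, the worst-case number of samples is polynomial in the number of strategies for the sup norm and exponential for total variation.

## 2. RELATED WORK

### 2.1 Finite-Sample Analysis of Simulation-Based Games

Finite-sample guarantees have mostly been stated in terms of regret. Tuyls et al. [2018], Areyan Viqueira et al. [2019], and Cousins et al. [2022] approximate all payoffs uniformly, using a number of samples per payoff that is logarithmic in the size of the game. They deduce that the equilibria of either game are approximate equilibria of the other, which does not bound the distance between the exact equilibrium sets. Lower bounds for exact payoff queries [Fearnley et al. 2013; Babichenko 2013] cannot exceed the size of the payoff table, whereas ours are exponential in $K$ for a table with $K^2$ entries. Barbara et al. [2026] obtain optimal rates for the inverse problem of estimating the payoffs compatible with observed play.

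### 2.2 Smoothed Analysis

The worst-case gap between small regret and closeness to an equilibrium is studied by Etessami and Yannakakis [2010]. Averaging over perturbations of a worst-case instance is the smoothed analysis of Spielman and Teng [2004]. The result closest to ours is due to Anagnostides and Sandholm [2024, Corollary 1.5]. They show that in a zero-sum game with Gaussian perturbations, with high probability, the distance to the equilibrium is at most a polynomial times the duality gap. Polynomially many samples therefore suffice in that setting. Our lower bounds rule out an analogous statement for general-sum games under uniform perturbations. We know of no earlier superpolynomial sample bound for randomly perturbed two-player games.

Several of our tools are borrowed. Adding strategies to destroy unwanted equilibria goes back to Gilboa and Zemel [1989]. Our second-moment argument resembles the analysis of random number partitioning by Karmarkar et al. [1986], and Appendix B uses the hashing form of the Gilbert–Varshamov argument. Lemma 6.2 is in the spirit of the isolation results of Mulmuley et al. [1987] and Beier and Vöcking [2006].

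## 3. GENERIC GAMES AND THEIR ESTIMATES

A symmetric two-player game with $K\ge2$ strategies is a matrix $V\in\mathbb R^{K\times K}$, where $V_{ij}$ is the payoff of strategy $i$ against strategy $j$. Let $\Delta$ be the simplex of mixed strategies. A pair $(x,y)$ is a Nash equilibrium if $x$ is supported on the largest coordinates of $Vy$, and $y$ on those of $Vx$. We write $\mathcal N(V)$ for the nonempty compact set of *symmetric* equilibria, that is, of those $x$ for which $(x,x)$ is a Nash equilibrium. For a matrix, $\|\cdot\|$ denotes the largest absolute entry.

DEFINITION 3.1. *The* box *with center $V^\circ$ and radius $\rho>0$ is $Q=\{V:\|V-V^\circ\|\le\rho\}$. It is* normalized *if $\|V^\circ\|\le1$ and $\rho\le1$.*

Throughout, the true game $V$ is uniform on a box known to the analyst. Each entry is sampled $n$ times with independent $N(0,\sigma^2)$ noise. The empirical game is then $\hat V=V+Z$, where the entries of $Z$ are independent $N(0,\tau^2)$ and $\tau=\sigma/\sqrt n$. Probabilities refer to both $V$ and $Z$. We abbreviate $\mathcal N=\mathcal N(V)$ and $\mathcal N_n=\mathcal N(\hat V)$.

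The metric $d$ on $\Delta$ is either the sup norm $\|x-y\|_\infty$ or total variation $\frac12\|x-y\|_1$. The directed and two-sided Hausdorff distances are

$$h_D(X,Y)=\sup_{x\in X}\inf_{y\in Y}d(x,y),\qquad h(X,Y)=\max\{h_D(X,Y),h_D(Y,X)\}.$$

DEFINITION 3.2. *A box is $(\delta,p)$-*hard *at sample size $n$ if*

(a) $\Pr\{h_D(\mathcal N_n,\mathcal N)>\delta\}\ge p$, *and*

(b) $\Pr\{h(\hat{\mathcal N},\mathcal N)>\delta/2\}\ge p$ *for every set estimator $\hat{\mathcal N}$ based on the samples.*

Part (a) says that the empirical game has a spurious equilibrium. Part (b) says that no other treatment of the data recovers the true set.

REMARK 3.3. *Part (b) also covers adaptive procedures that make at most $n$ simulator calls in total, since these can be run from $n$ stored samples of each entry.*

We will use the following near-symmetry between the true and empirical games.

LEMMA 3.4. $\Pr\{\hat V\notin Q\}\le K^2\tau/\rho$. *On the event $\hat V\in Q$, the pairs $(V,\hat V)$ and $(\hat V,V)$ have the same law. Both statements also hold for any fixed subset of the entries.*

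PROOF. Given $Z$, entry $(i,j)$ leaves its interval with probability at most $|Z_{ij}|/(2\rho)$. On $Q\times Q$, the joint density is an even function of $\hat V-V$. □

## 4. GAMES WITH MANY BORDERLINE EQUILIBRIA

Fix positive integers $k$ and $W$, and an integer matrix $H$ with entries in $[-W,W]$. We allow $H$ to have no rows. Our game has a *core* strategy for each column of $H$, two *check* strategies $(r,\pm)$ for each row $r$, and an *outside option* $0$. The center $V^\circ$ is as follows.

| Payoff of | against core strategy $j$ | against any other strategy |
|---|---|---|
| core strategy $i$ | $1$ if $i=j$, otherwise $0$ | $0$ |
| outside option $0$ | $1/k$ | $1$ |
| check $(r,\pm)$ | $\pm2H_{rj}$ | $0$ |

Let $Q$ be the box around $V^\circ$ with radius

$$\rho=\frac1{100Wk^2},$$

and write $V=V^\circ+E$. A set $S$ of core strategies is *admissible* if $|S|=k$ and $H\mathbf 1_S=0$. In $V^\circ$, the uniform mixture on an admissible set is an equilibrium at which the outside option is exactly tied. The next two lemmas describe how a perturbation breaks these ties.

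LEMMA 4.1. *For $V\in Q$ and $S$ admissible, there is a unique mixture $x^S$ on $S$ against which all strategies in $S$ earn the same payoff $v_S$. It depends only on the entries in $S\times S$. If $\bar E_S$ is the average of $E$ over these entries, then*

$$|x^S_j-1/k|\le2\rho\ \ (j\in S),\qquad |v_S-1/k|\le\rho,\qquad |v_S-1/k-\bar E_S|\le2k\rho^2 .$$

PROOF. Indifference is equivalent to

$$x_i=\frac1k-(Ex)_i+\frac1k\sum_{j\in S}(Ex)_j\qquad(i\in S).$$

The right side maps the simplex on $S$ into itself and contracts the $\ell_1$ norm by the factor $2k\rho<1$. This gives existence, uniqueness, and the first bound. The other two follow from $v_S=1/k+k^{-1}\sum_{j\in S}(Ex^S)_j$. □

Define the *margin* of $S$ by

$$m_S(V)=v_S-(Vx^S)_0=v_S-\frac1k-\sum_{j\in S}E_{0j}x^S_j. \tag{1}$$

LEMMA 4.2. *Let $V\in Q$.*

(1) *If $S$ is admissible and $m_S(V)\ge0$, then $x^S\in\mathcal N(V)$.*

(2) *In every Nash equilibrium $(x,y)$ of $V$, both players use the same set $T$ of core strategies, and $|T|\le k$ and $H\mathbf 1_T=0$. If $|T|=k$, then $m_T(V)\ge0$.*

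PROOF. We begin with (2). Let $v=\max_i(Vy)_i$. The outside option guarantees $v\ge1/k-\rho$. Every core strategy $j$ used by $x$ satisfies $|y_j-v|\le\rho$, and so

$$y_j\ge1/k-2\rho>1/(k+1).$$

Together with the same statement for the other player, this shows that the core supports coincide and have size at most $k$.

The payoff of check $(r,\pm)$ against $y$ differs from $\pm2v(H\mathbf 1_T)_r$ by at most $2Wk\rho+\rho<v$. If the integer $(H\mathbf 1_T)_r$ were nonzero, one of the two checks would earn more than $v$. Hence $H\mathbf 1_T=0$, and all checks earn less than $v$. By symmetry, neither player uses a check.

Now suppose $|T|=k$, and put $u=y-x^T$. For $i\in T$ we have $u_i+(Eu)_i=v-v_T$, while $\sum_{i\in T}u_i=-y_0$. Averaging over $T$ gives

$$v-v_T\le-y_0/k+\rho\|u\|_1,\qquad |u_i|\le y_0/k+2\rho\|u\|_1\quad(i\in T).$$

Thus $\|u\|_1\le2y_0+2k\rho\|u\|_1$, so that $\|u\|_1\le3y_0$. Since $(Vu)_0=y_0-y_0/k+(Eu)_0$, we obtain

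$$0\le v-(Vy)_0\le m_T(V)-(1-6\rho)y_0\le m_T(V).$$

For (1), core strategies outside $S$ earn at most $\rho$ against $x^S$. Checks earn at most $2Wk\rho+\rho$, by the calculation above. Both quantities are less than $v_S$, and the outside option earns $v_S-m_S(V)$. □

Each admissible set therefore contributes one bit, the sign of its margin, to the equilibrium set. With $M$ such sets, we expect some margin to be about $M$ times smaller than a typical one. The next theorem turns this into a lower bound.

THEOREM 4.3. *There are absolute constants $c_0>0$ and $C_0\ge1$ with the following property. Let $\mathcal F_1,\dots,\mathcal F_g$ be families of $M$ admissible sets each, such that sets from different families are disjoint. Let $\lambda\ge1$, and suppose that every $S$ in every $\mathcal F_\gamma$ satisfies*

(i) $\sum_{S'\in\mathcal F_\gamma\setminus\{S\}}k/|S\setminus S'|\le\lambda M$;

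(ii) $d(x^S(V'),y)>\delta$ *whenever $V,V'\in Q$, $m_S(V)<0$, and $y$ is a player's strategy in a Nash equilibrium of $V$.*

*Then $Q$ is $(\delta,\ 1-e^{-c_0g/\lambda}-K^2\tau/\rho)$-hard whenever*

$$\frac{C_0\lambda\sqrt K}{M}\le\frac\tau\rho\le\frac1{C_0\lambda K^2}. \tag{2}$$

We prove this in Appendix A.

REMARK 4.4. *The proof uses only that the target set is compact, consists of Nash equilibria, and contains each $x^S$ with nonnegative margin. All our lower bounds therefore also hold for the set of all Nash equilibria, with distance measured by the larger of the two players' distances. They hold as well for the set of symmetric equilibria with support size at most $k$.*

## 5. LOWER BOUNDS ON THE NUMBER OF SAMPLES

### 5.1 The Sup Norm

We start with the metric used by Vorobeychik [2010]. Here no checks are needed.

THEOREM 5.1. *There are absolute constants $c,C>0$ such that the following holds. Let $k,g\ge1$ be integers with $\ell=\lfloor(K-1)/g\rfloor\ge2k$. There is a normalized box of radius $1/(100k^2)$ that is $\big(\frac1{k+1},\,1-e^{-cg}-\frac1K\big)$-hard in the sup norm whenever*

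$$CK^{10}\le\frac n{\sigma^2}\le\frac cK\binom\ell k^2 .$$

PROOF. Take $H$ with $K-1$ columns and no rows, and set $W=1$. Choose $g$ disjoint blocks of $\ell$ core strategies. Let $\mathcal F_\gamma$ consist of all $M=\binom\ell k$ subsets of size $k$ of block $\gamma$. By Vandermonde's identity,

$$\sum_{j\ge1}\binom kj\binom{\ell-k}j\frac kj\le\frac{2k}{k+1}\sum_{j\ge0}\binom{k+1}{j+1}\binom{\ell-k}j=\frac{2k}{k+1}\binom{\ell+1}k\le4M,$$

so (i) holds with $\lambda=4$.

If $m_S(V)<0$, Lemma 4.2 shows that every equilibrium of $V$ omits some $j\in S$. Since $x^S_j(V')\ge1/k-2\rho>1/(k+1)$, condition (ii) holds with $\delta=1/(k+1)$. For suitable $c$ and $C$, the range of $n$ implies both (2) and $K^2\tau/\rho\le1/K$. □

Taking $g=\lceil\log K\rceil$ gives a bound for boxes whose radius does not shrink with $K$.

COROLLARY 5.2. *Fix $\delta=1/(k+1)$ with $k\ge7$. As $K\to\infty$, there are normalized boxes of radius $1/(100k^2)$ that are $(\delta,1-o(1))$-hard in the sup norm whenever $K^{11}\le n/\sigma^2\le K^{2/\delta-4}$.*

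### 5.2 Total Variation

In the preceding example, a spurious equilibrium may differ from a true one in just one of its $k$ strategies. The checks allow us to remove such neighbors, by making the supports under consideration isolated words of a code.

THEOREM 5.3. *Measure distances in total variation.*

(1) *For all $\delta,\alpha\in(0,1)$ there are $c,C>0$ such that, for all large $K$, some normalized box of radius at least $K^{-C}$ is $(\delta,1-\alpha)$-hard whenever $K^C\le n/\sigma^2\le e^{cK}$.*

(2) *For every $\eta\in(0,1)$ there are $\delta,p,C>0$ such that, for all large $K$, some normalized box of radius at least $K^{-C}$ is $(\delta,p)$-hard whenever $K^C\le n/\sigma^2\le(4-\eta)^K$.*

The proof appears in Appendix B. To interpret the first part, take $\delta=0.99$ and $\alpha=0.01$. After exponentially many samples, all payoffs are known to exponential precision, so every empirical equilibrium has exponentially small true regret. Nevertheless, with probability at least $0.99$, one of them shares less than one percent of its probability mass with each true equilibrium.

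## 6. UPPER BOUNDS ON THE NUMBER OF SAMPLES

We now show that no box can be much harder than those above. The results of this section concern symmetric equilibria only.

### 6.1 A Bound by Counting Supports

THEOREM 6.1. *Let $Q$ be any box of radius $\rho$, let $1\le k\le K$, and let $\delta\in(0,1]$. Except with probability at most*

$$\frac{2K^4\tau}{\rho\delta}\sum_{j=1}^k\binom Kj,$$

*the games $V$ and $\hat V$ have symmetric equilibria on the same supports of size at most $k$, one on each, and corresponding equilibria are within $\delta$ in total variation. In particular, $\Pr\{h(\mathcal N_n,\mathcal N)>\delta\}\le\alpha$ in total variation once*

$$n\ge4^{K+1}K^8\sigma^2/(\rho\delta\alpha)^2 .$$

PROOF. Let $P$ be a polynomial that is affine in each separate entry of $V$. Condition on $Z$, and pass from $V$ to $\hat V$ one entry at a time. The sign of $P$ changes at entry $(i,j)$ only if that step meets the root of a nonconstant affine function, which has probability at most $|Z_{ij}|/(2\rho)$. Hence $P(V)$ and $P(\hat V)$ have different signs with probability at most $K^2\tau/(2\rho)$.

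For a support $S$, solve the equations $(Vx)_i=v$ for $i\in S$ and $\sum_{j\in S}x_j=1$ by Cramer's rule. The determinant $D$ is almost surely nonzero in both games. Consider the polynomials

$$D,\qquad D\cdot(v-(Vx)_i)\ \ (i\notin S),\qquad D\cdot(x_j-a)\ \ (j\in S),$$

where $a$ ranges over the multiples of $\delta/K$ in $[0,1]$. There are at most $3K^2/\delta$ of them, and each is affine in every entry. Their signs determine whether $S$ supports an equilibrium, and locate each of its coordinates to within $\delta/K$. A union bound completes the proof. □

### 6.2 A Bound for the Sup Norm

At a fixed accuracy in the sup norm, the simplex splits into polynomially many cells. One cell may contain exponentially many equilibria, so counting supports is wasteful. We show instead that an occupied cell usually has one nearby equilibrium that survives the noise.

LEMMA 6.2. *There is an absolute constant $C$ such that the following holds. Let $Q$ be normalized, let $f:\Delta\to[0,1]$ be 1-Lipschitz in the sup norm, and let $\epsilon,r\in(0,1/4]$. Except with probability at most*

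$$\left(\frac{K\log(1/r)}{\rho\epsilon}\right)^C\sqrt r,$$

*there is $x\in\mathcal N(V)$ such that $f(x)\le\min_{\mathcal N(V)}f+\epsilon$, and every $V'$ with $\|V'-V\|\le r$ has a symmetric equilibrium within $\epsilon$ of $x$.*

Appendix C contains the proof.

THEOREM 6.3. *There is an absolute constant $C$ such that, for every normalized box, integer $k\ge1$, and $\alpha\in(0,1)$, we have $\Pr\{h(\mathcal N_n,\mathcal N)>1/k\}\le\alpha$ in the sup norm whenever*

$$\frac n{\sigma^2}\ge\binom{K+k+1}{k+1}^4\left(\frac{2Kk}{\rho\alpha}\right)^C .$$

PROOF. Partition $\Delta$ according to the vector $(\lfloor(k+1)x_j\rfloor)_j$. There are at most $J=\binom{K+k+1}{k+1}$ nonempty cells, each of diameter at most $1/(k+1)$. Apply Lemma 6.2 to the distance from each cell, with

$$\epsilon=\frac1{2k(k+1)},\qquad r=J^{-2}\left(\frac{\rho\alpha}{2Kk}\right)^{C'}.$$

Since $\log J\le K+k+1$, a large absolute constant $C'$ makes the total failure probability at most $\alpha/8$. For large $C$ we also have $\tau\le r\rho\alpha/(8K^2)$. The events $\|Z\|>r$ and $\hat V\notin Q$ then have probability at most $\alpha/8$ each.

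If no application of the lemma fails and $\|Z\|\le r$, every true equilibrium is within $1/(k+1)+2\epsilon=1/k$ of an empirical one. Thus $\Pr\{h_D(\mathcal N,\mathcal N_n)>1/k\}\le\alpha/4$. By Lemma 3.4, the opposite direction fails with probability at most $\alpha/4+\alpha/8$. □

### 6.3 Discussion

The table compares our bounds on $n/\sigma^2$ for the empirical symmetric equilibria. It assumes a sufficiently small constant failure probability and omits factors polynomial in $K$ and $1/\rho$.

| Task | Needed on some box | Sufficient on every normalized box |
|---|---|---|
| Total variation, small constant error depending on $\eta$ | $(4-\eta)^K$ | $4^K$ |
| Supports of size at most $k<K/2$, sup norm error $1/(k+1)$ | $\binom Kk^2$ | $\binom Kk^2$ |
| Sup norm, fixed error $\delta$ | $K^{2/\delta}$ | $K^{4/\delta}$ |

Every lower bound in the table also holds for arbitrary estimators, at half the stated error. In the first two rows, therefore, no method improves on the empirical equilibria by more than the factors shown or omitted. This includes the sets of approximate empirical equilibria suggested by Vorobeychik [2010, Corollary 5.2], with any tolerance.

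The last row is not tight. The factor of two between its exponents comes from the square root in Lemma 6.2, and we have not been able to remove it.

## 7. CONCLUSION

We have measured how far the consistency theorem for empirical equilibria can be strengthened in randomly perturbed symmetric two-player games. In total variation, recovering the symmetric equilibria can take exponentially many samples with any estimator, and the base of the exponential approaches four as the permitted error and failure probability decrease. In the sup norm, the worst-case cost at a fixed error $\delta$ is a polynomial of degree $\Theta(1/\delta)$. The exact degree remains open, as does the question of whether the exponential lower bound holds on boxes of constant radius.

## REFERENCES

Anagnostides, I. and Sandholm, T. 2024. Convergence of $\log(1/\epsilon)$ for gradient-based algorithms in zero-sum games without the condition number: A smoothed analysis. arXiv:2410.21636.

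Areyan Viqueira, E., Cousins, C., Upfal, E., and Greenwald, A. 2019. Learning equilibria of simulation-based games. arXiv:1905.13379.

Babichenko, Y. 2013. Query complexity of approximate Nash equilibria. arXiv:1306.6686.

Ball, K. 1986. Cube slicing in $\mathbb R^n$. *Proceedings of the American Mathematical Society 97*, 465–473.

Barbara, A., Poiani, R., Bernasconi, M., and Celli, A. 2026. Optimal rates for feasible payoff set estimation in games. arXiv:2602.04397.

Beier, R. and Vöcking, B. 2006. Typical properties of winners and losers in discrete optimization. *SIAM Journal on Computing 35*, 4, 855–881.

Cousins, C., Mishra, B., Areyan Viqueira, E., and Greenwald, A. 2022. Computational and data requirements for learning generic properties of simulation-based games. arXiv:2208.06400.

Etessami, K. and Yannakakis, M. 2010. On the complexity of Nash equilibria and other fixed points. *SIAM Journal on Computing 39*, 6, 2531–2597.

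Fearnley, J., Gairing, M., Goldberg, P., and Savani, R. 2013. Learning equilibria of games via payoff queries. arXiv:1302.3116.

Gilboa, I. and Zemel, E. 1989. Nash and correlated equilibria: Some complexity considerations. *Games and Economic Behavior 1*, 80–93.

Hoeffding, W. 1963. Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association 58*, 13–30.

Karmarkar, N., Karp, R. M., Lueker, G. S., and Odlyzko, A. M. 1986. Probabilistic analysis of optimum partitioning. *Journal of Applied Probability 23*, 626–645.

Mulmuley, K., Vazirani, U. V., and Vazirani, V. V. 1987. Matching is as easy as matrix inversion. *Combinatorica 7*, 105–113.

Spielman, D. A. and Teng, S.-H. 2004. Smoothed analysis of algorithms: Why the simplex algorithm usually takes polynomial time. *Journal of the ACM 51*, 3, 385–463.

Tuyls, K., Perolat, J., Lanctot, M., Leibo, J. Z., and Graepel, T. 2018. A generalised method for empirical game theoretic analysis. arXiv:1803.06376.

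Vorobeychik, Y. 2010. Probabilistic analysis of simulation-based games. *ACM Transactions on Modeling and Computer Simulation 20*, 3.

# Appendix

## A. PROOF OF THEOREM 4.3

We use the theorem of Ball [1986] that every hyperplane section of a unit cube has volume at most $\sqrt2$.

CLAIM A.1. *Let $X$ be a linear combination of independent centered uniform variables, with standard deviation $\varsigma>0$. Its density is at most $1/(2\varsigma)$ everywhere, and at least $1/(7\varsigma)$ on $[-\varsigma/4,\varsigma/4]$.*

PROOF. Ball's theorem bounds the density by $1/(\sqrt6\,\varsigma)\le1/(2\varsigma)$. This and Chebyshev's inequality give $\Pr\{\varsigma/4\le|X|\le2\varsigma\}\ge3/4-1/4$. The set in question has length $7\varsigma/2$. Since the density is even and unimodal, the lower bound follows. □

Put $s=\rho/\sqrt{3k}$ and $t=s/(8M)$.

CLAIM A.2. *There is an absolute constant $c_1\in(0,1]$ such that, for each $\gamma$,*

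$$\Pr\{0\le m_S(V)<t\text{ for some }S\in\mathcal F_\gamma\}\ge c_1/\lambda .$$

PROOF. Let $I_S$ indicate the event $0\le m_S(V)<t$. The standard deviation of $\bar E_S$ is at most $s$, so Claim A.1 gives $\Pr\{|\bar E_S|\le s/16\}\ge1/56$. Since $2k\rho^2\le s/16$, this event implies $|v_S-1/k|\le s/8$.

Condition on the payoffs between core strategies. The sum $\sum_jE_{0j}x^S_j$ then has standard deviation between $s$ and $2s$. On the event above, (1) shows that $I_S=1$ when this sum falls in a certain interval of length $t$ inside $[-s/4,s/4]$. Hence

$$\mathbb E I_S\ge\frac1{56}\cdot\frac t{14s}=\frac1{6272M}.$$

For $S\ne S'$, let $j=|S\setminus S'|$, and condition also on the entries $E_{0i}$ with $i\in S\cap S'$. The two margins become independent. Since every coordinate of $x^S$ on $S$ is at least $1/(2k)$, and likewise for $S'$, each margin has standard deviation at least $(s/2)\sqrt{j/k}$. Claim A.1 gives

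$$\mathbb E I_SI_{S'}\le\frac kj\cdot\frac{t^2}{s^2}.$$

For $X=\sum_{S\in\mathcal F_\gamma}I_S$, we thus have $\mathbb EX\ge1/6272$ and, by (i), $\mathbb EX^2\le\mathbb EX+\lambda/64$. The claim follows from $\Pr\{X>0\}\ge(\mathbb EX)^2/\mathbb EX^2$. □

Set $C_0=8/c_1$. Let $U_\gamma$ be the union of the sets in $\mathcal F_\gamma$, and call $(U_\gamma\cup\{0\})\times U_\gamma$ the $\gamma$th *block of entries*. These blocks are disjoint. The *pattern*

$$\pi_\gamma(V)=\{S\in\mathcal F_\gamma:m_S(V)\ge0\}$$

depends only on block $\gamma$. Equation (1) defines it for arbitrary values in row $0$.

CLAIM A.3. *Under (2), every estimator $\psi(\hat V)$ of $\pi_\gamma(V)$ errs with probability at least $c_1/(4\lambda)$.*

PROOF. Let $D$ be the matrix with ones on $\{0\}\times U_\gamma$ and zeros elsewhere. Adding $tD$ to $V$ lowers every margin in $\mathcal F_\gamma$ by $t$. By Claim A.2, it changes the pattern with probability at least $c_1/\lambda$.

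The pairs $(V+tD,\hat V)$ and $(V,\hat V)$ are the images of $(V+tD,Z-tD)$ and $(V,Z)$ under the same map. The total variation distance between their laws is therefore at most

$$\frac{Kt}{2\rho}+\frac{\sqrt K\,t}{2\tau}\le\frac1{C_0\lambda},$$

where we used $t\le\rho/(8M)$ and (2). Consequently,

$$\frac{c_1}\lambda\le\Pr\{\psi\ne\pi_\gamma(V)\}+\Pr\{\psi\ne\pi_\gamma(V+tD)\}\le2\Pr\{\psi\ne\pi_\gamma(V)\}+\frac{c_1}{8\lambda}.\qquad\square$$

PROOF OF THEOREM 4.3. We first verify part (b) of Definition 3.2. If two games in $Q$ differ in some pattern, Lemma 4.2(1) and condition (ii) put their equilibrium sets at Hausdorff distance greater than $\delta$. All games for which a given output has error at most $\delta/2$ therefore share the same patterns.

The posterior probability of success is thus at most the largest posterior probability of a vector of patterns. The posterior depends on the samples only through $\hat V$, and the blocks are independent, so this maximum is a product of $g$ independent factors. By Claim A.3, each factor has expectation at most $1-c_1/(4\lambda)$. The probability of success is at most $e^{-c_1g/(4\lambda)}$.

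For part (a), let $F_\gamma$ be the event that block $\gamma$ of $\hat V$ lies within the limits of $Q$, and that $m_S(V)<0\le m_S(\hat V)$ for some $S\in\mathcal F_\gamma$. Define $F'_\gamma$ in the same way with the two margins exchanged. By Lemma 3.4, these events have equal probability. Apply Claim A.3 to the estimator $\pi_\gamma(\hat V)$, defined arbitrarily when the block leaves its limits. This gives

$$2\Pr(F_\gamma)\ge\Pr(F_\gamma\cup F'_\gamma)\ge\frac{c_1}{4\lambda}-\frac{K^2\tau}\rho\ge\frac{c_1}{8\lambda}.$$

The events $F_\gamma$ are independent. If one of them occurs and $\hat V\in Q$, then $x^S(\hat V)$ is an empirical equilibrium at distance greater than $\delta$ from $\mathcal N$. The theorem follows with $c_0=c_1/16$. □

## B. PROOF OF THEOREM 5.3

Fix $\theta\in(0,1)$ and positive integers $u$ and $g$. For large $\ell$, put $k'=\lfloor(1-\theta)\ell/2\rfloor$. Call two $k'$-subsets $S,S'$ of $\{1,\dots,\ell\}$ *close* if $|S\setminus S'|\le\theta k'$. Let $B$ be the number of sets close to a given one, including itself.

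CLAIM B.1. *There are $R=O(\ell/\log\ell)$, an integer $R\times\ell$ matrix $A$, and an integer vector $b$, with all entries in $[0,\ell^{u+1}]$, such that at least*

$$\binom\ell{k'}\Big/\left(8\ell^{u+1}B^{1+1/u}\right) \tag{3}$$

*of the $k'$-subsets solving $A\mathbf 1_S=b$ are close to no other such solution.*

PROOF. Let $R$ be least with $\ell^{uR}\ge2B$. Since $B\le2^\ell$, we have $R=O(\ell/\log\ell)$. Draw the entries of $A$ independently and uniformly from $\{0,\dots,\ell^u-1\}$. Two distinct sets have the same image with probability at most $\ell^{-uR}$. For some $A$, therefore, at least half of the $k'$-subsets share their image with no other close set. The number of images is at most

$$\ell^{(u+1)R}\le(2B\ell^u)^{1+1/u}\le4\ell^{u+1}B^{1+1/u}.$$

Choose $b$ by the pigeonhole principle. □

PROOF OF THEOREM 5.3. Set $k=k'+1$ and $W=\ell^{u+1}$. Form $g$ blocks of core strategies, each with one *anchor* and $\ell$ other members. For a set $T$ of core strategies and a given block, let $a\in\{0,1\}$ indicate whether $T$ contains the anchor, and let $T'$ be the rest of $T$ in that block. Give $H$ rows expressing the equations

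$$|T'|=k'a,\qquad A\mathbf 1_{T'}=ab.$$

These require $O(g\ell/\log\ell)$ checks, so we may take $\ell=(1-o(1))K/g$. Pad the core to reach exactly $K$ strategies, with one further row of $H$ that sums the padding coordinates. A set $T$ with $H\mathbf 1_T=0$ and $|T|\le k$ is now either empty, or consists of one anchor and a solution of $A\mathbf 1_{T'}=b$ of size $k'$ in the same block.

Let $\mathcal F_\gamma$ consist of the $M$ isolated solutions from Claim B.1 in block $\gamma$, each with its anchor added. Condition (i) holds with $\lambda=2/\theta$. If $S\in\mathcal F_\gamma$ and $m_S(V)<0$, Lemma 4.2 shows that the core support $T$ of any equilibrium differs from $S$, and hence $|S\setminus T|>\theta k'$. The mixture $x^S(V')$ puts mass greater than $\theta(k-1)/(k+1)$ on $S\setminus T$. So (ii) holds for any fixed $\delta<\theta$ and large $K$.

Divide all payoffs by $2W$. This normalizes the box and leaves it with an inverse-polynomial radius. Theorem 4.3 depends on the scale only through $\tau/\rho$. It shows that, for a suitable constant $C$, the box is $(\delta,\ 1-e^{-c_0g\theta/2}-1/K)$-hard whenever

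$$K^C\le\frac n{\sigma^2}\le\frac{M^2}{C_0^2\lambda^2K}.$$

For part (1), choose $\theta\in(\delta,1)$, and then $g$ with $e^{-c_0g\theta/2}\le\alpha/2$. The overlap of a random $k'$-subset with a fixed one has mean at most $(1-\theta)k'/2$, while closeness requires overlap at least $(1-\theta)k'$. By the inequality of Hoeffding [1963] for sampling without replacement, the overlap exceeds its mean by $\epsilon k'$ with probability at most $e^{-2\epsilon^2k'}$. Hence

$$B\le\binom\ell{k'}e^{-(1-\theta)^2k'/2}.$$

Since $B^{1/u}\le2^{\ell/u}$, a large constant $u$ makes (3) exponential in $K$.

For part (2), take $g=u=1$ and $\delta=\theta/2$, with $\theta<1/2$. Close sets have symmetric difference at most $\theta\ell$, so $B\le2^{\mathrm{H}_2(\theta)\ell}$, where $\mathrm H_2$ is the binary entropy. By (3),

$$\frac{\log_2M}K\ge\mathrm H_2\!\left(\frac{1-\theta}2\right)-2\mathrm H_2(\theta)-o(1).$$

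Apart from the $o(1)$ term, the right side tends to $1$ as $\theta\to0$. For small enough $\theta$, the range of $n/\sigma^2$ therefore extends to $(4-\eta)^K$. □

## C. PROOF OF LEMMA 6.2

We select an equilibrium by maximizing a potential. If the selected equilibrium is badly conditioned, one of polynomially many volume-preserving flows on the space of games raises the potential quickly. The potential has bounded range, so this can happen only on a small set. Below, "polynomial" means bounded by a fixed power of $K\log(1/r)/(\rho\epsilon)$.

*Reparametrization.* Let $\beta=\rho/K^2$. Draw $q$ uniformly from $[1,1+\beta]^K$, independently of $V$, and put $A_{ij}=q_i(V_{ij}+3)$. The game $\mathrm{diag}(q)^{-1}A$ has the same equilibria as $V$. The pair $\omega=(A,q)$ lies in the product of intervals

$$\Omega=\{(A,q):\ -\rho\le A_{ij}-V^\circ_{ij}-3\le\rho+5\beta,\ \ 1\le q_i\le1+\beta\}.$$

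The Jacobian of this change of variables is at least one, so $\omega$ has density at most $e^3/\mathrm{vol}(\Omega)$. It thus suffices to bound the fraction of $\Omega$ on which the conclusion fails. Let $\Omega^+$ extend every interval by $\beta/K$ at both ends. Then $\mathrm{vol}(\Omega^+)\le e^3\mathrm{vol}(\Omega)$.

For nonempty $S$, let $B_S$ be the matrix whose $j$th column is the $j$th column of $A$ if $j\in S$, and the unit vector $e_j$ otherwise. Call $S$ *feasible* if $B_S$ is invertible and $w=B_S^{-1}q$ is strictly positive. In that case, let $z$ agree with $w$ on $S$ and vanish elsewhere. Then $Az\le q$ with equality on $S$, so $x_S=z/\|z\|_1$ is a symmetric equilibrium. On $\Omega$, the entries of $A$ lie in $[1,7]$ and those of $q$ in $[1,2]$, which gives

$$1/7\le\|z\|_1\le2,\qquad w_j\le2.$$

Replacing $z$ by another nonnegative nonzero vector $z'$ moves $x_S$ by at most $2\|z'-z\|_1/\|z\|_1$ in the $\ell_1$ norm.

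*The potential.* Put $\zeta=\beta\sqrt r/(K4^{K+1})$ and $\Lambda=K\log(1/\zeta)$. Call $\omega\in\Omega$ *good* if every minor of the matrix $[A\ q]$ has absolute value in $[e^{-\Lambda},e^\Lambda]$.

CLAIM C.1. *All but a fraction $\sqrt r$ of $\Omega$ is good.*

PROOF. The upper bound always holds, since $(7K)^K\le e^\Lambda$. In any square submatrix, the ratio of successive leading principal minors is a corner entry plus a function of the other entries. It has absolute value below $\zeta$ with probability at most $2\zeta/\beta$. There are at most $K2^{2K+1}$ such ratios in total, and every minor is a product of at most $K$ of them. □

For good $\omega$, every symmetric equilibrium $x$ comes from a feasible set. Indeed, dividing $x$ by its payoff gives a nonnegative solution of $B_Sw=q$, where $S$ is its support. The numbers $\det B_S$ and $w_j\det B_S$ are, up to sign, minors of $[A\ q]$, and so are nonzero.

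Let $\mu=6K\Lambda/\epsilon$, and define

$$\phi(\omega)=\max_{S\text{ feasible}}\Big[\log|\det B_S|+\sum_j\log w_j-\mu f(x_S)\Big].$$

For good $\omega$, the logarithmic terms total at most $3K\Lambda$ in absolute value. The maximizer therefore satisfies $f(x_S)\le\min_{\mathcal N}f+\epsilon$. Moreover, the values of $\phi$ at good points lie in an interval of length $2\mu$.

Set

$$a=\sqrt{16Kr/\epsilon},\qquad t_0=10a,\qquad t_1=\min\{\beta/(7K),\,1/(14\mu)\}.$$

We may assume $a<1$, since otherwise the lemma is vacuous for large $C$.

CLAIM C.2. *Let $(T_t)$ be a volume-preserving one-parameter group, and let $F$ be a measurable set of good points. Suppose that each $\omega\in F$ satisfies $T_t\omega\in\Omega^+$ for $0\le t\le t_1$, and $\phi(T_t\omega)\ge\phi(\omega)+1$ for $t_0\le t\le t_1$. Then*

$$\mathrm{vol}(F)\le(2\mu+2)(t_0/t_1)\,\mathrm{vol}(\Omega^+).$$

PROOF. Split $F$ into at most $2\mu+2$ sets $F_i$ on which $\lfloor\phi\rfloor$ is constant. The sets $T_{jt_0}F_i$, for integers $0\le j\le t_1/t_0$, lie in $\Omega^+$. They are disjoint, because an overlap would give two points of $F_i$ whose potentials differ by at least one. □

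For the maximizing set $S$, with ties broken in a fixed order, put $G=B_S^{-1}$ and

$$\kappa=\max_{j,i}|G_{ji}|/w_j .$$

CLAIM C.3. *The fraction of $\Omega$ that is good and has $\kappa>a^{-2}$ is at most a polynomial times $\sqrt r$.*

PROOF. We assign each such point to one of polynomially many flows to which Claim C.2 applies. Every flow below is a translation or an affine shear, and so is a volume-preserving group. Starting in $\Omega$, it moves each coordinate by at most $7t$, and hence stays in $\Omega^+$ for $0\le t\le t_1$.

*Case 1: some $w_l\le a$.* Add $t$ times column $l$ of $B_S$ to $q$. That column is either $e_l$ or column $l$ of $A$, so there are $2K$ possible flows. The flow increases $w_l$ by $t$, and changes neither the other coordinates of $w$ nor the determinant. For $t_0\le t\le t_1$, the logarithmic terms gain at least $\log11>2$, while the penalty $\mu f$ changes by at most $14\mu t\le1$.

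*Case 2: all $w_j>a$.* Let $(l,i)$ attain the maximum defining $\kappa$. Then $|G_{li}|>1/a>1$. It follows that $i\in S$, since otherwise $Ge_i=e_i$.

Let $\xi$ be the sign of $G_{li}$, and put $\nu=1/(4\mu)$. Round $w_l$ up to the nearest number $\hat w$ of the form $2(1+\nu)^{-j}$, with $j\ge0$ an integer. Then $|\hat w-w_l|\le\nu w_l$. Since $w_l\in(a,2]$, there are polynomially many possible values of $\hat w$. Use the flow

$$\begin{aligned}
A_{il}&\mapsto A_{il}+\xi t,& q_i&\mapsto q_i+\xi t\hat w &&\text{if }l\in S,\\
A_{i\cdot}&\mapsto A_{i\cdot}-\xi tA_{l\cdot},& q_i&\mapsto q_i-\xi t(q_l-\hat w)&&\text{if }l\notin S.
\end{aligned}$$

It is specified by $i$, $l$, $\xi$, $\hat w$, and the choice of line. In the second line $l\ne i$, and we may add $\xi t$ times equation $l$ to equation $i$ without changing the determinant. In both lines, the new system for $S$ then reads

$$(B_S+\xi t\,e_ie_l^{\mathsf T})\,w'=q+\xi t\hat w\,e_i .$$

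Its determinant is $(1+t|G_{li}|)\det B_S$, and its solution is

$$w'=w+\frac{\xi t(\hat w-w_l)}{1+t|G_{li}|}\,Ge_i .$$

The scalar coefficient has absolute value at most $\nu w_l/|G_{li}|=\nu/\kappa$. By the definition of $\kappa$, we get $|w'_j-w_j|\le\nu w_j$ for every $j$. Thus $S$ remains feasible. The terms $\sum_j\log w_j-\mu f(x_S)$ lose at most $2K\nu+2\mu\nu\le1$, while for $t\ge t_0$ the determinant term gains at least $\log11>2$.

In both cases the potential rises by at least one. Summing Claim C.2 over the flows proves the claim, because $t_0/t_1$ is at most a polynomial times $\sqrt r$. □

PROOF OF LEMMA 6.2. By Claims C.1 and C.3, we may assume that $\omega$ is good and $\kappa\le a^{-2}$. Take $x=x_S$, which satisfies the required bound on $f$.

Changing $V$ by at most $r$ changes $B_S$ by a matrix $P$ that is supported on the columns in $S$ and has $\|P\|\le2r$. Put $D=\mathrm{diag}(w)$. The new system, written for $w'=Dy$, is

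$$(I+D^{-1}GPD)\,y=\mathbf 1 .$$

Every absolute row sum of $D^{-1}GPD$ is at most $2rK\kappa\|z\|_1\le4Kr/a^2=\epsilon/4$. The system therefore has a unique solution, and $\|y-\mathbf 1\|_\infty\le\epsilon/2$. So $S$ remains feasible, and its equilibrium moves by at most $\epsilon$. □
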